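\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{fullpage}

\makeatletter
\newtheorem*{rep@theorem}{\rep@title}
\newcommand{\newreptheorem}[2]{%
\newenvironment{rep#1}[1]{\def\rep@title{#2 \ref{##1}}\begin{rep@theorem}}{\end{rep@theorem}}}
\makeatother
\newtheorem{theorem}{Theorem}
\newreptheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{When Sparse K-means Ignores Noise:\\ Distribution-Free Feature Selection with a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine when sparse K-means discards irrelevant features, without a model for the data. Let the noise features be independent of the others, and let $\lambda$ be the largest eigenvalue of their covariance. Let $\Delta$ be the smallest loss per removed cluster in the optimal objective of the other features. If $(2-\frac1{K-1})\lambda<\Delta$, every population maximizer gives zero weight to all the noise features, however many there are. For $K=2$, and for every $K$ when the noise is infinitely divisible or has independent binary coordinates, $\lambda<\Delta$ suffices, and this threshold cannot be improved. For bounded features with $\log p=o(n)$ and an active $\ell_1$ constraint, the sample solution eventually equals the one computed from the relevant features alone. For two clusters we also prove a sharp inequality for independent random vectors, with exponent $\log 2/\log(\pi^2/8)$. It shows that the $\ell_2$ constraint alone confines the weights to a single independent block of features.

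\medskip\noindent
{\bf Keywords:} feature selection; optimal quantization; oracle property; principal points; sparse K-means clustering.
\end{abstract}

\section{Introduction}

When many features are measured on each subject, few of them are usually related to the groups that we hope to find. The sparse K-means of \citet{witten} is a standard way to find the groups and the features together. Given dissimilarities $d_{i,i',j}$ between observations $i$ and $i'$ in feature $j$, it solves
\begin{equation}\label{eq:wt}
\begin{aligned}
\max_{w,\,C_1,\ldots,C_K}\quad&\sum_{j=1}^p w_j\Big(\frac1n\sum_{i,i'}d_{i,i',j}-\sum_{k=1}^K\frac1{|C_k|}\sum_{i,i'\in C_k}d_{i,i',j}\Big)\\
\text{s.t.}\quad& w\in\W_s=\{w\ge0:\ \|w\|_2\le1,\ \|w\|_1\le s\}.
\end{aligned}
\end{equation}
The bracket is proportional to the between-cluster sum of squares (BCSS) of feature $j$, and $s\ge1$ is a tuning parameter. The features with $w_j>0$ are selected.

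\citet{kim} studied the convergence of this procedure to its population version. They then asked whether the population version selects the right features. For a uniform law on two balls they showed that the desired answer is a stationary point, and they explained why their argument needs symmetry and disjoint supports. The question is a real one, since a feature that is independent of everything else can still be worth splitting on.

The earlier answers that we know rest on a model or on an assumption about the solution. \citet{chang} proved selection consistency for an $\ell_0$ variant of \eqref{eq:wt} under Gaussian mixtures, and noted that no such result was available for \eqref{eq:wt}. \citet{levrard} and \citet{raymaekers} showed that penalized K-means recovers zeros of the population centers, which leaves open when those zeros exist. \citet{zhao} obtained selection consistency for a spatial-median method once the centers are accurately estimated. Closest to our population results are the principal subspace theorems of quantization theory. They locate the optimal centers for elliptical laws \citep{tarpey}, Gaussian measures \citep{luschgy} and location mixtures of spherical laws \citep{matsuura}, and they rely on rotational symmetry.

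Here we answer the question for arbitrary distributions with finite variance. Independent noise is ignored exactly when its variance is below the gain that the other features draw from their last clusters. This threshold is sharp for two clusters, and for any number of clusters with Gaussian, infinitely divisible or independent binary noise. In all other cases it is correct within a factor smaller than two. The number of noise features plays no role, and we need no uniqueness or margin condition. From this we derive an exact oracle property for \eqref{eq:wt} in high dimension. The results also cover non-Euclidean dissimilarities of negative type, and the population theorem covers ordinary K-means and the $\ell_0$ variant.

The proofs do not try to compute the optimal partition. We freeze the noise at an independent value and use it to reassign points between two clusters at a time. Averaging these competitors shows that an optimal partition which uses the noise must contain two clusters that are cheap to merge. The sharp constant comes from a rounding argument that removes the dependence on the noise one piece at a time. For two clusters, a comparison with Student's $t_2$ law reduces a stronger statement to an inequality for the perimeter of an ellipse.

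Section \ref{sec:main} states the results. Section \ref{sec:disc} discusses mixture models and what remains open, and the Appendix contains the proofs.

\section{Main results}\label{sec:main}

\subsection{Notations and Assumptions}

Each feature $X_j$ takes values in a separable Hilbert space, has a finite second moment, and is compared by $d_{i,i',j}=\|X_{ij}-X_{i'j}\|^2$. Real features are the main example. By the embedding of \citet{schoenberg}, the setting also includes dissimilarities of negative type, such as $|x-x'|$, the Hamming distance and squared kernel distances. Throughout, $K\ge2$.

A \emph{$K$-label} is a random variable $C$ with values in $\{1,\ldots,K\}$, defined jointly with the data. It may use extra randomness and may leave classes empty. We write $\pi_k=P(C=k)$. For a random vector $Y$, let
\[
B(Y;C)=\sum_{k}\pi_k\big\|\E[Y\mid C=k]-\E Y\big\|^2,\qquad B_K(Y)=\sup_{C}B(Y;C).
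\]
Thus $B_K(Y)$ is the variance explained by optimal K-means, and $B_1(Y)=0$. We write $B_K(S,Z)$ when $Y$ is the concatenation of $S$ and $Z$.

Put $b_j(C)=B(X_j;C)$, and let $\hat b_j$ be the same quantity for the empirical law of $n$ independent observations. The objective of \eqref{eq:wt} equals $2n\sum_jw_j\hat b_j$, so the population problem is
\begin{equation}\label{eq:pop}
\max_{w\in\W,\;C}\ \sum_{j=1}^pw_jb_j(C).
\end{equation}
Here $\W$ may be any compact subset of $[0,1]^p$ that is closed under setting coordinates to zero. The choice $\W=\W_s$ gives sparse K-means, $[0,1]^p$ gives ordinary K-means, and $\{w\in[0,1]^p:\|w\|_0\le s\}$ gives the $\ell_0$ variant. Maximizers exist by Lemma \ref{lem:basic} below.

We use three assumptions. The last two are needed only for the sample results.
\begin{itemize}
\item[(A1)] The features split into sets $J$ and $N$ such that $X_J$ and $X_N$ are independent.
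\item[(A2)] $\|X_j-\E X_j\|\le M$ almost surely for every $j$.
\item[(A3)] Every maximizer of \eqref{eq:pop} with $\W=\W_s$ and the features in $J$ alone satisfies $\|b_J(C)\|_1>s\|b_J(C)\|_2$.
\end{itemize}
Assumption (A1) allows any dependence within $J$ and within $N$. Assumption (A3) says that the $\ell_1$ constraint is strictly active, since without it the best weights for $C$ would be $b_J/\|b_J\|_2$.

Let $V_k$ be the value of \eqref{eq:pop} with $k$ clusters and the features in $J$ alone. Define the \emph{elbow gap} and the \emph{noise level} by
\[
\Delta=\min_{1\le k<K}\frac{V_K-V_k}{K-k},\qquad \lambda=\|\Cov(X_N)\|_{\rm op}.
\]
If $k\mapsto V_k$ is concave, $\Delta$ is the gain $V_K-V_{K-1}$ from the last cluster. For uncorrelated real noise features, $\lambda$ is their largest variance, so $\lambda=1$ after standardization.

Finally, a random vector is \emph{of Bernoulli type} if its law is a limit, in the 2-Wasserstein distance, of laws of finite sums $v_0+\sum_iv_i\xi_i$ with fixed vectors $v_i$ and independent two-valued real variables $\xi_i$. This class is closed under linear maps and independent concatenation. It contains the binary, binomial and uniform laws. By the central limit theorem, the Poisson limit theorem and the L\'evy--Khintchine formula, it also contains every infinitely divisible law on $\mathbb R^d$ with finite variance. We set
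\[
\kappa=1\ \text{ for noise of Bernoulli type},\qquad \kappa=2-\frac1{K-1}\ \text{ otherwise}.
\]
In particular, $\kappa=1$ for all noise when $K=2$, and $\kappa<2$ always.

\subsection{Feature selection in the population}

Our main result bounds what K-means can gain from independent noise.

\begin{theorem}\label{thm:main}
Let $S$ and $Z$ be independent, with $\|\Cov(Z)\|_{\rm op}\le\lambda$. Then
\begin{equation}\label{eq:main}
B_K(S,Z)\le\max_{1\le k\le K}\big\{B_k(S)+\kappa\lambda(K-k)\big\}.
\end{equation}
For every $S$ and $\lambda$, the right side with $\kappa=1$ equals the supremum of $B_K(S,Z)$ over vectors $Z$ with $K-1$ independent two-valued coordinates of variance $\lambda$.
\end{theorem}

The theorem says that noise has to be paid for in whole clusters. One might expect that tilting the cluster boundaries slightly towards a noise direction always gains a little. In fact the gain is exactly zero as long as the maximum in \eqref{eq:main} is attained at $k=K$. The worst noise consists of rare events, each of which captures a cluster of its own.

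\begin{theorem}\label{thm:pop}
Assume (A1) and $0<\kappa\lambda<\Delta$. For every $w\in\W$ and every $K$-label $C$,
\begin{equation}\label{eq:stab}
\sum_{j\in J}w_jb_j(C)+\frac{\Delta}{\kappa\lambda}\sum_{j\in N}b_j(C)\le V_K.
\end{equation}
The value of \eqref{eq:pop} is $V_K$. At every maximizer, $b_j(C)=0$ for all $j\in N$, and $C$ is almost surely a function of $X_J$. If $\W=\W_s$, every maximizer also has $w_j=0$ for all $j\in N$.
\end{theorem}

For ordinary K-means, the condition $\lambda<\Delta$ is sharp for \emph{every} law of $X_J$. If $\lambda>\Delta$, Theorem \ref{thm:main} supplies binary noise of level $\lambda$ that raises the value above $V_K$, so every maximizer uses the noise.

The threshold cannot be raised for $\W_s$ either. Let $U$ be uniform on $[0,1]$, and let $X_J$ consist of at least $s^2$ copies of $U/\sqrt s$. Then $V_k=B_k(U)=(1-k^{-2})/12$, so $\Delta=V_K-V_{K-1}$. Put weight $(s-1)/|J|$ on each copy and weight $t=(1-(s-1)^2/|J|)^{1/2}$ on one rare binary feature of variance $\lambda$. The construction in the proof of Theorem \ref{thm:main} gives values approaching $(1-1/s)V_{K-1}+t\lambda$. This exceeds $V_K$ when $\lambda>\Delta$ and both $s$ and $|J|/s^2$ are large.

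\subsection{Two clusters}

For $K=2$, the noise can be measured by its own tendency to cluster rather than by its variance. Let
\[
\rho=\frac{\log2}{\log(\pi^2/8)}=3.300\ldots
\]

\begin{theorem}\label{thm:two}
For independent random vectors $S$ and $Z$,
\[
B_2(S,Z)^\rho\le B_2(S)^\rho+B_2(Z)^\rho.
\]
The inequality is false for every larger exponent.
\end{theorem}

The next corollary has no condition on the strength of the signal or the level of the noise.

\begin{corollary}\label{cor:block}
Let $K=2$ and $\W=\{w\ge0:\|w\|_r\le1\}$ with $1\le r<\rho$. Suppose that the features split into independent blocks. Let $v_A$ be the value of \eqref{eq:pop} for block $A$ alone, and suppose $v=\max_Av_A>0$. Then \eqref{eq:pop} has value $v$, and every maximizer puts all its weight on a single block with $v_A=v$. For every $r>\rho$ this fails for some pair of independent bounded features.
\end{corollary}

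\begin{proof}
By Theorem \ref{thm:two} and homogeneity, the objective at $w$ is at most
\[
\Big(\sum_A\|w_A\|_r^\rho\, v_A^\rho\Big)^{1/\rho}.
\]
Since $\sum_A\|w_A\|_r^r\le1$ and $\rho>r$, this is at most $v$. Equality requires $\|w_A\|_r=1$ for one block with $v_A=v$.

For $r>\rho$, the proof of Theorem \ref{thm:two} gives independent bounded variables with $B_2(X_1)=B_2(X_2)\le1$ and $B_2(X_1,X_2)$ arbitrarily close to $2^{1/\rho}$. The weights $w_1=w_2=2^{-1/r}$ then give a value above one.
\end{proof}

The case $r=2$ is \eqref{eq:wt} with the $\ell_1$ constraint removed. So the $\ell_2$ constraint, which is usually seen as a device against too much sparsity, already excludes all independent blocks but one. Ordinary K-means corresponds to $r=\infty$ and does not have this property.

\subsection{Consistency in high dimension}

We now return to the sample problem, with $\W=\W_s$. The \emph{oracle problem} is \eqref{eq:wt} with the added constraint $w_N=0$.

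\begin{theorem}\label{thm:sample}
Assume (A1) and (A2). Suppose that $(1+h)\kappa\lambda\le\Delta$ with $\lambda>0$ and $0<h\le1$.
\begin{itemize}
\item[(a)] For $0<t<1$, with probability at least $1-t$, every maximizer $(\hat w,\hat C)$ of \eqref{eq:wt} satisfies
\[
\max_{j\in N}\hat b_j(\hat C)\le\frac{c_0\,sKM^2}{h}\sqrt{\frac{\log(2p/t)}{n}},
\]
where $c_0$ is an absolute constant.
\item[(b)] Assume also (A3). There are $c>0$ and $n_0$, depending only on $K,s,M,h$ and the law of $X_J$, such that for $n\ge n_0$, with probability at least $1-3pe^{-cn}$, problem \eqref{eq:wt} and the oracle problem have the same maximizers.
\end{itemize}
\end{theorem}

In part (b) the noise features get weight exactly zero, and the fitted partition is the one obtained by deleting them in advance. The constants do not depend on the law of the noise.

\begin{corollary}\label{cor:strong}
Fix $K,s,M,h$ and the law of $X_J$. Let the noise vary with $n$, subject to the hypotheses of Theorem \ref{thm:sample} and $\log p=o(n)$. Then the Euclidean distance from $\hat w$ to the set of optimal population weights tends to zero almost surely. Under (A3), almost surely, \eqref{eq:wt} and the oracle problem have the same maximizers for all large $n$.
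\end{corollary}

\section{Discussion}\label{sec:disc}

We close with the mixture models that prompted the question, and with the limits of our results.

First, let $K=2$ and let $X_J$ be an equal mixture of any two laws whose means differ by $\delta_j$ in feature $j$. The mixture component is a 2-label, so $\Delta=V_2\ge\frac14\max_{w\in\W}\sum_jw_j\|\delta_j\|^2$. Whenever this exceeds $\lambda$, every global maximizer ignores the noise. The components may overlap, and the $\delta_j$ may be unequal. These are the two cases that \citet{kim} could not treat. For their Gaussian model, with covariance $\sigma^2I$ and a common shift $\delta$, the condition is $\delta^2\min(s,\sqrt{|J|})>4\sigma^2$. If $s\ge\sqrt p$, no separation is needed. Each Gaussian noise coordinate is then a block of value $2\sigma^2/\pi$, while a shifted coordinate has value at least $(\E|X_j-\E X_j|)^2>2\sigma^2/\pi$. By Corollary \ref{cor:block}, the weights are supported in $J$.

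Second, we have not found the best constant in Theorem \ref{thm:main} when $K\ge3$ and the noise is not of Bernoulli type. It lies between $1$ and $2-1/(K-1)$, and we conjecture that it is $1$. Our results concern global maximizers, so they say nothing about local optima of the alternating algorithm. They also do not cover dissimilarities that are not of negative type.

\section{Appendix: Proofs}

\subsection{Proofs for feature selection in the population}

We first collect some elementary facts. Part (d) is the merging cost of \citet{ward}, and part (e) is Thomson's principle on a complete graph.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] $B_K(Y)=\sup_{a_1,\ldots,a_K}\E\max_k(2\langle a_k,Y\rangle-\|a_k\|^2)-\|\E Y\|^2$, and the $a_k$ may be restricted to conditional means of $Y$.
\item[(b)] The set of vectors $(b_j(C))_{j\le p}$ is compact. The supremum $B_K(Y)$ is attained by a label that is a function of $Y$.
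\item[(c)] $|B(Y;C)^{1/2}-B(Y';C)^{1/2}|\le(\E\|Y-Y'\|^2)^{1/2}$.
\item[(d)] Let $\E Y=0$, $m_k=\E[Y\I(C=k)]$ and $\Pi=\pi_k+\pi_l$. Merging nonempty classes $k$ and $l$ lowers $B(Y;C)$ by
\[
D_{kl}=\frac{\|\pi_lm_k-\pi_km_l\|^2}{\Pi\,\pi_k\pi_l},\qquad\text{and}\qquad \pi_lm_k-\pi_km_l=\Pi m_k-\pi_k(m_k+m_l).
\]
\item[(e)] Let $\E Y=0$, let all $\pi_k>0$, and put $y_k=m_k/\pi_k$. If $\beta_{kl}=-\beta_{lk}$ and $\sum_l\beta_{kl}=m_k$ for all $k$, then
\[
B(Y;C)=\sum_{k<l}\langle\beta_{kl},y_k-y_l\rangle\le\sum_{k<l}\frac{\|\beta_{kl}\|^2}{\pi_k\pi_l}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For (a), consider $\E(2\langle a_C,Y\rangle-\|a_C\|^2)$. For fixed $C$ it is maximized by the conditional means, with value $B(Y;C)+\|\E Y\|^2$. For fixed centers it is maximized by a nearest-center label.

For (b), center $X$ and put $f_k=P(C=k\mid X)$, so that $b_j(C)=\sum_k\|\E[X_jf_k]\|^2/\E f_k$. The possible $(f_1,\ldots,f_K)$ form a weakly compact subset of $L^2$. The map $f\mapsto\E[X_jf]$ is Hilbert--Schmidt, so it is weak-to-norm continuous on this set. The $k$th term is at most $\E[\|X_j\|^2f_k]$, which gives continuity also where $\E f_k=0$. This proves compactness and attainment. Passing to the nearest-center label gives a function of $Y$.

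Part (c) holds because $Y\mapsto\E[Y\mid C]-\E Y$ is an orthogonal projection in $L^2$. Part (d) follows from $B(Y;C)=\sum_k\|m_k\|^2/\pi_k$. In (e), the equality is summation by parts. The inequality follows from Cauchy--Schwarz and $\sum_{k<l}\pi_k\pi_l\|y_k-y_l\|^2=B(Y;C)$.
\end{proof}

The next lemma handles general noise.

\begin{lemma}\label{lem:merge}
Let $S,Z$ be independent and centered, with $\|\Cov(Z)\|_{\rm op}\le\lambda$. Let $C=L(S,Z)$ be an optimal $K$-label for $Y=(S,Z)$. If all $\pi_k>0$ and $B(Z;C)>0$, then
\[
\min_{k<l}D_{kl}\le\Big(2-\frac1{K-1}\Big)\lambda .
\]
\end{lemma}

\begin{proof}
Put $f_k(x)=P(L(x,Z)=k)$ and $z_k=\E[Z\mid C=k]$. For a fixed value $\zeta$ of the noise, define
\[
\mu_{kl}(\zeta)=\E\big[\I(L(S,\zeta)=k)f_l(S)-\I(L(S,\zeta)=l)f_k(S)\big].
\]
Then $\mu_{kl}=-\mu_{lk}$, $\E\mu_{kl}(Z)=0$ and $\sum_l\mu_{kl}(\zeta)=P(L(S,\zeta)=k)-\pi_k$. Let
\[
\beta_{kl}=\E[Z\mu_{kl}(Z)],\qquad\sigma_{kl}^2=\E\mu_{kl}(Z)^2 .
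\]
We have $\sum_l\beta_{kl}=\pi_kz_k$. Applying Cauchy--Schwarz in each direction gives $\|\beta_{kl}\|^2\le\lambda\sigma_{kl}^2$.

Fix $k<l$. Define a competitor $C^\zeta$ by setting $C^\zeta=L(S,\zeta)$ when $\{C,L(S,\zeta)\}=\{k,l\}$, and $C^\zeta=C$ otherwise. Denote its masses and moments by $\pi_k^\zeta$ and $m_k^\zeta$. By independence, $\pi_k^\zeta=\pi_k+\mu_{kl}(\zeta)$. The labels $C$ and $C^\zeta$ agree once $k$ and $l$ are merged, and $C$ is optimal. Lemma \ref{lem:basic}(d) therefore gives
\begin{equation}\label{eq:comp}
\|\Pi m_k^\zeta-\pi_k^\zeta(m_k+m_l)\|^2\le D_{kl}\,\Pi\,\pi_k^\zeta(\Pi-\pi_k^\zeta).
\end{equation}
Both sides vanish if one of the two classes of $C^\zeta$ is empty.

Now let $\zeta$ be an independent copy of $Z$. The average of $\I(C^\zeta=k)$ over $\zeta$ is
\[
\I(C=k)-\big\{\I(C=k)f_l(S)-\I(C=l)f_k(S)\big\}.
\]
The term in braces has conditional mean zero given $S$, and conditional mean $\mu_{kl}(Z)$ given $Z$. Hence $\E_\zeta m_k^\zeta=m_k-(0,\beta_{kl})$. Also $\E_\zeta\pi_k^\zeta=\pi_k$ and $\E_\zeta[\pi_k^\zeta(\Pi-\pi_k^\zeta)]=\pi_k\pi_l-\sigma_{kl}^2$. Averaging \eqref{eq:comp} and using Jensen's inequality, we obtain
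\[
\|\pi_lm_k-\pi_km_l-\Pi(0,\beta_{kl})\|^2\le D_{kl}\,\Pi\,(\pi_k\pi_l-\sigma_{kl}^2).
\]
The vector $\pi_lm_k-\pi_km_l$ has squared norm $D_{kl}\Pi\pi_k\pi_l$ and $Z$-component $\pi_k\pi_l(z_k-z_l)$. Expanding the square gives
\[
2\langle\beta_{kl},z_k-z_l\rangle\ge\frac{D_{kl}\sigma_{kl}^2+(\pi_k+\pi_l)\|\beta_{kl}\|^2}{\pi_k\pi_l}.
\]
Sum over $k<l$, and put $D=\min D_{kl}$. By Lemma \ref{lem:basic}(e) for $Z$, and since $\sum_{l\ne k}\|\beta_{kl}\|^2\ge\pi_k^2\|z_k\|^2/(K-1)$,
\[
2B(Z;C)\ge\frac D\lambda\sum_{k<l}\frac{\|\beta_{kl}\|^2}{\pi_k\pi_l}+\sum_k\frac1{\pi_k}\sum_{l\ne k}\|\beta_{kl}\|^2\ge\Big(\frac D\lambda+\frac1{K-1}\Big)B(Z;C).
\]
Dividing by $B(Z;C)$ proves the lemma.
\end{proof}

For the sharp constant, fix $\lambda$ and put $F(Y)=\max_{k\le K}\{B_k(Y)-\lambda k\}$. The following argument is similar in spirit to the pipage rounding of \citet{ageev}, with merging as an additional move.

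\begin{lemma}\label{lem:binary}
If $Z$ is real, two-valued and independent of $S$, with $\Var(Z)\le\lambda$, then $F(S,Z)\le F(S)$.
\end{lemma}

\begin{proof}
Center $S$ and $Z$. Let $Z$ equal $z_+$ with probability $u\in(0,1)$ and $z_-$ otherwise, so that $(uz_+)^2\le\lambda u(1-u)$. Let $C=L(S,Z)$ attain $F(S,Z)$. Divide the range of $S$ into the \emph{pieces}
\[
E_{kl}=\{x:L(x,z_+)=k,\ L(x,z_-)=l\}.
\]
Write $\nu_E=P(S\in E)$, and discard the pieces with $\nu_E=0$. The pieces remain fixed from now on.

A \emph{configuration} $f$ declares each piece either whole or split. A whole piece receives one label. A split piece $E$ receives two distinct labels $k(E)$ and $l(E)$, and its points take these labels with probabilities $u$ and $1-u$, independently of $S$. This defines a $K$-label for $S$, with masses $\pi_k$ and with $\#f$ nonempty classes. Define
\[
\Phi(f)=B(S;f)+\lambda\sum_{E\text{ split}}\frac{u(1-u)\nu_E^2}{\pi_{k(E)}\pi_{l(E)}}-\lambda\,\#f .
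\]
The label $C$ gives a configuration $f$ in which $E_{kl}$ is split for $k\ne l$. The numbers $\beta_{kl}=uz_+(\nu_{E_{kl}}-\nu_{E_{lk}})$ satisfy $\sum_l\beta_{kl}=\E[Z\I(C=k)]$, and
\[
\beta_{kl}^2\le\lambda u(1-u)(\nu_{E_{kl}}^2+\nu_{E_{lk}}^2).
\]
Lemma \ref{lem:basic}(e), applied to the nonempty classes, thus gives $F(S,Z)\le\Phi(f)$. A configuration without split pieces has $\Phi\le F(S)$. It remains to show that the number of split pieces can always be reduced without decreasing $\Phi$.

Let $f$ be any configuration with a piece $E$ split between $k=k(E)$ and $l=l(E)$. Let $f^1$ give all of $E$ to $k$, and let $f^0$ give all of $E$ to $l$. Let $f^*$ merge the labels $k$ and $l$, making whole every piece that was split between them. All three have fewer split pieces than $f$. Put
\[
G=\max\{\Phi(f^0),\Phi(f^1),\Phi(f^*)\}-\Phi(f^*)\ge0 .
\]
We show that $\Phi(f)-\Phi(f^*)\le G$.

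Give a fraction $x$ of $E$ to $k$ and the rest to $l$, so that $x=u$ corresponds to $f$. The masses $\pi_k(x),\pi_l(x)$ and the moments $m_k(x),m_l(x)$ of $S$ are affine in $x$. The sums $\Pi=\pi_k+\pi_l$ and $m_k+m_l$ are constant. The split pieces other than $E$ contribute to $\Phi$ a constant plus
\[
\frac{\alpha_k}{\pi_k(x)}+\frac{\alpha_l}{\pi_l(x)}+\frac{\alpha}{\pi_k(x)\pi_l(x)}.
\]
Here the nonnegative constants $\alpha_k$ and $\alpha_l$ come from pieces split between $k$, respectively $l$, and a third label. The constant $\alpha\ge0$ comes from other pieces split between $k$ and $l$. In $f^*$ the displayed expression becomes $(\alpha_k+\alpha_l)/\Pi$. Define
\[
R(x)=\frac{\|\pi_l(x)m_k(x)-\pi_k(x)m_l(x)\|^2+\alpha_k\pi_l(x)^2+\alpha_l\pi_k(x)^2}{\Pi}+\alpha .
\]
By Lemma \ref{lem:basic}(d), the vector inside the norm is affine in $x$, so $R$ is convex. The same lemma gives
\begin{equation}\label{eq:phi}
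\Phi(f)-\Phi(f^*)=\frac{R(u)}{\pi_k(u)\pi_l(u)}-\lambda(1-\theta),\qquad\theta=\frac{u(1-u)\nu_E^2}{\pi_k(u)\pi_l(u)}\in[0,1].
\end{equation}

Let $x\in\{0,1\}$. If both masses are positive, then $\Phi(f^x)-\Phi(f^*)=R(x)/(\pi_k(x)\pi_l(x))-\lambda$. If $\pi_k(x)=0$, no other piece carries the label $k$. Then $m_k(x)=0$ and $\alpha_k=\alpha=0$, so $R(x)=0$. The same holds with $l$ in place of $k$. In every case, $R(x)\le(G+\lambda)\pi_k(x)\pi_l(x)$. By convexity,
\[
R(u)\le(G+\lambda)\big\{u\,\pi_k(1)\pi_l(1)+(1-u)\pi_k(0)\pi_l(0)\big\}=(G+\lambda)(1-\theta)\pi_k(u)\pi_l(u).
\]
Substituting into \eqref{eq:phi} gives $\Phi(f)-\Phi(f^*)\le(1-\theta)G\le G$.
\end{proof}

\begin{reptheorem}{thm:main}
For independent $S,Z$ with $\|\Cov(Z)\|_{\rm op}\le\lambda$, inequality \eqref{eq:main} holds. Its right side with $\kappa=1$ is the supremum of $B_K(S,Z)$ over $Z$ with $K-1$ independent two-valued coordinates of variance $\lambda$.
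\end{reptheorem}

\begin{proof}
Center $S$ and $Z$, and take an optimal label $C=L(S,Z)$. If a class is empty, then $B_K(S,Z)=B_{K-1}(S,Z)$. If $B(Z;C)=0$, then $B_K(S,Z)\le B_K(S)$. Otherwise Lemma \ref{lem:merge} provides a cheap merge. Thus
\[
B_K(S,Z)\le\max\Big\{B_K(S),\ B_{K-1}(S,Z)+\Big(2-\frac1{K-1}\Big)\lambda\Big\}.
\]
The coefficient of $\lambda$ increases with $K$, and $B_1=0$. Induction gives \eqref{eq:main} for general noise.

Next let $Z=A\xi$, where $\xi$ has finitely many independent standardized two-valued coordinates. Then $\|A\|_{\rm op}^2=\|\Cov(Z)\|_{\rm op}\le\lambda$, so $B(Z;C)\le B(\sqrt\lambda\,\xi;C)$ for every $C$. Apply Lemma \ref{lem:binary} once for each coordinate, treating the earlier coordinates as part of $S$. This gives
\[
B_K(S,Z)\le B_K(S,\sqrt\lambda\,\xi)\le F(S,\sqrt\lambda\,\xi)+\lambda K\le F(S)+\lambda K,
\]
which is \eqref{eq:main} with $\kappa=1$. Both $\|\Cov(Z)\|_{\rm op}$ and $B_K(S,Z)$ are continuous in the law of $Z$ for the 2-Wasserstein distance, the latter by Lemma \ref{lem:basic}(c). So the bound extends to all noise of Bernoulli type.

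For the lower bound, let $\xi_1,\ldots,\xi_{K-1}$ be independent Bernoulli variables with mean $\epsilon$, and put $Z_i=(\xi_i-\epsilon)\sqrt{\lambda/(\epsilon(1-\epsilon))}$. Fix $k\le K$ and an optimal $k$-label $C_0$, a function of $S$. If some $i\le K-k$ has $\xi_i=1$, set $C=k+i$ for the smallest such $i$. Otherwise set $C=C_0$. Then $B(S;C)=(1-\epsilon)^{K-k}B_k(S)$. For $i\le K-k$, the class $k+i$ alone gives $B(Z_i;C)\ge\lambda(1-\epsilon)^i$. Let $\epsilon\to0$.
\end{proof}

\begin{reptheorem}{thm:pop}
Under (A1) and $0<\kappa\lambda<\Delta$, inequality \eqref{eq:stab} holds and \eqref{eq:pop} has value $V_K$. At every maximizer, $b_N(C)=0$ and $C$ is a function of $X_J$. If $\W=\W_s$, then also $w_N=0$.
\end{reptheorem}

\begin{proof}
Apply Theorem \ref{thm:main} to $S=(\sqrt{w_j}X_j)_{j\in J}$ and $Z=\sqrt{\Delta/(\kappa\lambda)}\,X_N$. Since $B_k(S)\le V_k$, the left side of \eqref{eq:stab} is at most $\max_k\{V_k+\Delta(K-k)\}=V_K$. As $w_j\le1<\Delta/(\kappa\lambda)$, the value of \eqref{eq:pop} is $V_K$, and every maximizer has $b_N(C)=0$.

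At a maximizer we have $B(S;C)=B_K(S)=V_K>B_{K-1}(S)$. So the $K$ classes are nonempty and have distinct means $a_k$, and $a_C$ is almost surely a nearest center to $S$. Suppose that, with positive probability, $C=k$ while another center $a_l$ is equally near. Moving this event to class $l$ leaves $\E\|S-a_C\|^2$ unchanged. It does move the mean of class $l$, because $\langle S-a_l,a_k-a_l\rangle=\|a_k-a_l\|^2/2$ on the event. Recentering would then improve on $C$, which is impossible. Hence $C$ is almost surely the unique nearest center, a function of $X_J$.

Finally, let $\W=\W_s$ and suppose $w_N\ne0$. Then $\|w_J\|_1<s$ and $\|w_J\|_2<1$. Deleting $w_N$ and scaling up $w_J$ raises the objective above $V_K>0$, a contradiction.
\end{proof}

\subsection{Proofs for two clusters}

We use the following theorem of \citet{alzer}. With $q=\log2/\log(\pi/2)\in(1,2)$, for all $\alpha,\beta>0$,
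\begin{equation}\label{eq:aq}
\int_0^{\pi/2}\sqrt{\alpha^2\cos^2\theta+\beta^2\sin^2\theta}\,d\theta\le(\alpha^q+\beta^q)^{1/q}.
\end{equation}
Let $T$ have density $\frac12(1+t^2)^{-3/2}$, a rescaled Student $t_2$ law. Then
\begin{equation}\label{eq:t2}
\E|aT-c|=\sqrt{a^2+c^2}\qquad(a>0,\ c\in\mathbb R),
\end{equation}
because the two sides have the same second derivative in $c$ and are both $|c|+o(1)$ at infinity. The right side is classical as the worst case under a variance constraint \citep{scarf}. The next lemma shows that the same bound characterizes $B_2$.

\begin{lemma}\label{lem:scarf}
A centered real variable $U$ satisfies $B_2(U)\le a^2$ if and only if $\E|U-c|\le\sqrt{a^2+c^2}$ for all $c$.
\end{lemma}

\begin{proof}
Code a 2-label as $\sigma=\pm1$, with $m=\E\sigma$. Then $B(U;\sigma)=(\E U\sigma)^2/(1-m^2)$. If $B_2(U)\le a^2$, take $\sigma$ to be the sign of $U-c$. This gives
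\[
\E|U-c|=\E U\sigma-cm\le a\sqrt{1-m^2}-cm\le\sqrt{a^2+c^2}.
\]
Conversely, every $\sigma$ satisfies $\E U\sigma\le\E|U-c|+cm\le\sqrt{a^2+c^2}+cm$. The infimum over $c$ is $a\sqrt{1-m^2}$, and the same bound holds for $-\sigma$.
\end{proof}

\begin{reptheorem}{thm:two}
For independent $S$ and $Z$, $B_2(S,Z)^\rho\le B_2(S)^\rho+B_2(Z)^\rho$. No larger exponent is valid.
\end{reptheorem}

\begin{proof}
Let $U,U'$ be independent centered real variables with $B_2(U)\le a^2$ and $B_2(U')\le b^2$, where $a,b>0$. Take $T$ independent of both. Use Lemma \ref{lem:scarf} and \eqref{eq:t2} conditionally on $U'$, and then Lemma \ref{lem:scarf} conditionally on $T$. With the substitution $T=\tan\theta$, this gives
\begin{align*}
\E|U+U'-c|&\le\E|aT+U'-c|\le\E\sqrt{b^2+(aT-c)^2}\\
&=\frac12\int_{-\pi/2}^{\pi/2}\sqrt{b^2\cos^2\theta+(a\sin\theta-c\cos\theta)^2}\,d\theta .
\end{align*}
The quadratic form under the root has eigenvalues $\alpha^2,\beta^2$ with
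\[
\alpha^2+\beta^2=a^2+b^2+c^2,\qquad\alpha\beta=ab.
\]
The integrand has period $\pi$, so after a rotation the last expression is the left side of \eqref{eq:aq}.

We claim that $g(t)=(e^{qt}+e^{-qt})^{2/q}-e^{2t}-e^{-2t}$ is nonincreasing for $t\ge0$. With $x=e^{-2qt}$ and $\gamma=2/q\in(1,2)$,
\[
g'(t)=2e^{2t}\big\{(1+x)^{\gamma-1}(1-x)+x^\gamma-1\big\}.
\]
For fixed $x\in(0,1]$, the expression in braces is convex in $\gamma$ and vanishes at $\gamma=1$ and $\gamma=2$. This proves the claim. Since $\alpha\beta=ab$ and $|\log(\alpha/\beta)|\ge|\log(a/b)|$, it follows that
\[
(\alpha^q+\beta^q)^{2/q}\le(a^q+b^q)^{2/q}+c^2 .
\]
By \eqref{eq:aq} and Lemma \ref{lem:scarf}, $B_2(U+U')^{1/2}\le(a^q+b^q)^{1/q}$.

For a centered vector $Y$ and a 2-label, $B(Y;C)=\|\E[Y\I(C=1)]\|^2/(\pi_1\pi_2)$. Hence $B_2(Y)=\sup_{\|e\|=1}B_2(\langle e,Y\rangle)$. For a unit vector $(e,e')$, the scalar inequality gives
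\[
B_2(\langle e,S\rangle+\langle e',Z\rangle)^{1/2}\le\big(\|e\|^qB_2(S)^{q/2}+\|e'\|^qB_2(Z)^{q/2}\big)^{1/q}.
\]
As $1/q=1/2+1/(2\rho)$, H\"older's inequality bounds this by $(B_2(S)^\rho+B_2(Z)^\rho)^{1/(2\rho)}$.

For sharpness, let $X_1,X_2$ be independent copies of $T$ clipped to $[-m,m]$. For $|c|\le m$, clipping does not increase $|T-c|$. For $|c|>m$, we have $\E|X_i-c|=|c|$. So $B_2(X_i)\le1$ by Lemma \ref{lem:scarf}. Let $T'$ be an independent copy of $T$. As $m\to\infty$,
\[
B_2(X_1,X_2)\ge\tfrac12(\E|X_1+X_2|)^2\ \longrightarrow\ \tfrac12(\E|T+T'|)^2=\frac{\pi^2}8=2^{1/\rho},
\]
since $\E|T+T'|=\E\sqrt{1+T^2}=\pi/2$.
\end{proof}

\subsection{Proofs for consistency in high dimension}

For $w\ge0$, let $\Psi(w)=\max_C\langle w,b(C)\rangle$, and let $\hat\Psi(w)$ be its sample version. The contraction step below follows \citet{kim}. We need it uniformly in $w$, which brings in the factor $\sqrt{\log p}$.

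\begin{lemma}\label{lem:unif}
Under (A2), with probability at least $1-t$, $|\hat\Psi(w)-\Psi(w)|\le\epsilon\|w\|_1$ for all $w\ge0$. Here $\epsilon=c_1KM^2\sqrt{\log(2p/t)/n}$ and $c_1$ is an absolute constant.
\end{lemma}

\begin{proof}
Center $X$ and take $\|w\|_1=1$. For centers with $\|a_{kj}\|\le M$, put
\[
g_{w,a}(x)=\max_k\sum_jw_j\big(2\langle a_{kj},x_j\rangle-\|a_{kj}\|^2\big),\qquad\Gamma=\sup_{w,a}|P_ng_{w,a}-Pg_{w,a}|.
\]
By Lemma \ref{lem:basic}(a), $\Psi(w)=\sup_aPg_{w,a}$ and $\hat\Psi(w)=\sup_aP_ng_{w,a}-\sum_jw_j\|\bar X_j\|^2$. Taking all centers equal to $\bar X$ shows that the last sum is at most $\Gamma$. Thus $|\hat\Psi-\Psi|\le2\Gamma$.

Let $\varepsilon_i,\varepsilon_{ik}$ be independent signs. The inequality of \citet{maurer} states that, for a 1-Lipschitz function $\phi$ on $\mathbb R^K$ and a class of $\mathbb R^K$-valued functions $\psi$,
\[
\E\sup_\psi\sum_i\varepsilon_i\phi(\psi(x_i))\le\sqrt2\,\E\sup_\psi\sum_{i,k}\varepsilon_{ik}\psi_k(x_i).
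\]
We apply it with $\phi=\max$ after symmetrization, noting that our class contains zero. This gives
\[
\E\Gamma\le4\sqrt2K\Big(2M\,\E\max_j\Big\|\frac1n\sum_i\varepsilon_iX_{ij}\Big\|+\frac{M^2}{\sqrt n}\Big).
\]
Each norm has mean at most $M/\sqrt n$. By bounded differences it is sub-Gaussian with variance parameter $M^2/n$. So the expected maximum is at most $M(1+\sqrt{2\log p})/\sqrt n$. Since $|g_{w,a}|\le3M^2$, the bounded differences inequality for $\Gamma$ completes the proof.
\end{proof}

\begin{reptheorem}{thm:sample}
Assume (A1), (A2) and $(1+h)\kappa\lambda\le\Delta$, with $\lambda>0$ and $0<h\le1$. (a) With probability at least $1-t$, every maximizer has $\max_{j\in N}\hat b_j\le c_0h^{-1}sKM^2\sqrt{\log(2p/t)/n}$. (b) Under (A3), for $n\ge n_0$, with probability at least $1-3pe^{-cn}$, problem \eqref{eq:wt} and the oracle problem have the same maximizers.
\end{reptheorem}

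\begin{proof}
(a) We work on the event of Lemma \ref{lem:unif}. Let $(\hat w,\hat C)$ be a maximizer and put $\hat b=\hat b(\hat C)$. Comparison with optimal population weights gives
\begin{equation}\label{eq:low}
\langle\hat w,\hat b\rangle\ge V_K-s\epsilon .
\end{equation}
Fix $j\in N$, and let $w'$ be $\hat w$ with its $j$th coordinate increased by $h$. All noise weights of $w'$ are at most $1+h\le\Delta/(\kappa\lambda)$. Hence \eqref{eq:stab} gives $\Psi(w')\le V_K$, and
\[
\langle\hat w,\hat b\rangle+h\hat b_j\le\hat\Psi(w')\le V_K+(s+h)\epsilon .
\]
Together with \eqref{eq:low}, this gives $\hat b_j\le\delta$, where $\delta=3s\epsilon/h$.

(b) Let $\mathcal B$ be the compact set of all vectors $b_J(C)$. For $v\in\mathbb R_+^J$, let $\Omega(v)$ be the maximum of $\langle w_J,v\rangle$ over $w\in\W_s$. There are $\tau,\eta>0$ such that
\begin{equation}\label{eq:active}
\|(v-\tau)_+\|_1>s\|(v-\tau)_+\|_2\quad\text{whenever}\quad\operatorname{dist}_\infty(v,\mathcal B)\le\eta\ \text{ and }\ \Omega(v)\ge V_K-\eta .
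\end{equation}
Otherwise, letting $\tau=\eta\to0$ and passing to a subsequence would give $v\in\mathcal B$ with $\Omega(v)=V_K$ and $\|v\|_1\le s\|v\|_2$. This contradicts (A3).

Let $W_1,W_2$ be the Wasserstein distances between the empirical and true laws of $X_J$. An optimal coupling carries any labeling of the sample to a randomized label for $X_J$. By Lemma \ref{lem:basic}(c), it follows that $\operatorname{dist}_\infty(\hat b_J,\mathcal B)\le2MW_2$. The support of $X_J$ has diameter at most $d=2M\sqrt{|J|}$, so $W_2^2\le dW_1$. Moreover $\E W_1\to0$, and changing one observation changes $W_1$ by at most $d/n$. The bounded differences inequality gives $P(2MW_2>\eta)\le e^{-c_2n}$ for $n\ge n_0$.

Take $t=2pe^{-c_3n}$ in part (a); if $t\ge1$ there is nothing to prove. Choose $c_3$ so small that $\delta\le\tau$ and $s(\epsilon+\delta)\le\eta$. Put $c=\min(c_2,c_3)$. With probability at least $1-3pe^{-cn}$, every maximizer has $\operatorname{dist}_\infty(\hat b_J,\mathcal B)\le\eta$ and, by \eqref{eq:low},
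\[
\Omega(\hat b_J)\ge\langle\hat w,\hat b\rangle-s\delta\ge V_K-\eta .
\]
The noise coordinates of $(\hat b-\tau)_+$ vanish. So \eqref{eq:active} gives $\|(\hat b-\tau)_+\|_1>s\|(\hat b-\tau)_+\|_2$ for the whole vector.

The weights $\hat w$ maximize $\langle w,\hat b\rangle$ over $\W_s$. The Karush--Kuhn--Tucker conditions give $\hat\tau,\hat\gamma\ge0$ with
\begin{equation}\label{eq:kkt}
(\hat b-\hat\tau)_+=\hat\gamma\hat w,\qquad\hat b_j\ge\hat\tau\ \text{ if }\hat w_j>0,\qquad\|\hat w\|_2=1\ \text{ if }\hat\gamma>0 .
\end{equation}
In particular, $\|(\hat b-\hat\tau)_+\|_1\le s\|(\hat b-\hat\tau)_+\|_2$.

For $x<\max_j\hat b_j$, put $A=\|(\hat b-x)_+\|_1$ and $Q=\|(\hat b-x)_+\|_2^2$, and let $m$ be the number of positive coordinates. The ratio $A^2/Q$ is continuous in $x$. Away from finitely many points its derivative is $2A(A^2-mQ)/Q^2\le0$. Since the ratio exceeds $s^2$ at $x=\tau$, we must have $\hat\tau>\tau\ge\max_{j\in N}\hat b_j$. By \eqref{eq:kkt}, $\hat w_N=0$. Every maximizer is thus feasible for the oracle problem, and the two problems have the same maximizers.
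\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:strong}]
Take $t=n^{-2}$. By the Borel--Cantelli lemma, the bounds in part (a) of the last proof almost surely hold for all large $n$, with $\epsilon,\delta\to0$. From \eqref{eq:kkt} and $\|\hat w\|_\infty\le1$ we get $\hat w_j\le\hat b_j/\max_i\hat b_i$. From \eqref{eq:low} we get $\max_i\hat b_i\ge V_K/s-\epsilon$. Therefore
\[
\|\hat w_N\|_2^2\le s\max_{j\in N}\hat w_j\to0 .
\]
Also $\Psi(\hat w_J,0)\ge V_K-2s\epsilon-s\delta\to V_K$. The function $w_J\mapsto\Psi(w_J,0)$ is continuous on a fixed compact set, so $\hat w_J$ approaches the set of its maximizers. By Theorem \ref{thm:pop}, these maximizers, extended by zero, are the optimal population weights. The last claim follows from part (b), since $\sum_np\,e^{-cn}<\infty$.
\end{proof}

\end{document}
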